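# Sliced Wasserstein at Statistical Precision in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational cost of inference with the sliced Wasserstein (SW) distance. With $n$ observations, the usual Monte Carlo estimator needs about $n$ directions to bring its integration error down to the sampling error, and so takes quadratic time. We show that this cost is avoidable. For $1\le p\le 2$ and any two point clouds in any dimension, we compute $\mathrm{SW}_p$ to within a fraction $\eta$ of their sampling error, using $\widetilde O(\eta^{-2})$ projections per observation. The resulting permutation test has finite-sample level. Under moment or regularity conditions, it returns with high probability the same p-value as the test that integrates over all directions. For bounded supports and every $p\ge1$, it attains the minimax separation, including its dependence on the dimension, in near-linear time. Finally, for $p=1$ we determine the optimal trade-off between projections and power up to constants, with a lower bound that covers every adaptive slicing strategy.

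## 1 INTRODUCTION

Validating a generative model or a simulator often means testing
$$\mathcal H_0:\mu=\nu\qquad\text{against}\qquad\mathcal H_1:\mu\ne\nu$$
from very large samples. Running time then limits a test as much as sample size does. The sliced Wasserstein distance (Rabin et al., 2011) suits this setting because it replaces transport in $\mathbb R^d$ by sorting on lines.

Tran and Schreuder (2025) developed a finite-sample theory for the permutation test that averages over $L$ random directions. On bounded supports, their test detects $\mathrm{SW}_p^p(\mu,\nu)\gtrsim(L\wedge n)^{-1/2}$, and no test improves on $n^{-1/2}$. Their optimality guarantee therefore takes $L\asymp n$ and quadratic time. They interpret this as a trade-off between computation and power, and propose adaptive and non-uniform slicing as directions for future work.

The same cost appears in estimation. For $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(\sqrt d\,e_1,\mathrm{Id})$ with $d\ge2$, the integrand $d^{p/2}|\theta_1|^p$ has standard deviation of order one. Monte Carlo accuracy $n^{-1/2}$ thus requires $L\asymp n$.

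Our main result, Theorem 2, removes this quadratic cost. For $1\le p\le2$, polylogarithmically many projections per observation make the integration error negligible compared with the sampling error *of the data at hand*. The theorem makes no assumption on the data, and its constant is universal. It has three consequences for testing:

- The exact SW permutation test can be reproduced in time near-linear in $n$ (Theorem 5).
- The same algorithm is minimax optimal on bounded supports for every $p\ge1$ (Theorem 6).
- A variant attains the best possible separation for each projection budget (Theorem 7). For log-concave laws and $M$ projections per observation, this separation in $\mathrm{SW}_1$ is $n^{-1/2}(M\wedge d)^{-1/4}$.

The algorithm examines many directions on small minibatches and few directions on the full sample. The difficulty is that sampling error can be concentrated on rare directions, such as those in which the projected data have a gap. The algorithm must find these directions before it can afford to evaluate them. Our key lemma shows that the bootstrap error of any one-dimensional point set controls the regularity of its quantile function at every coarser scale. This bounds the cost of the search by the sampling error itself.

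Sections 2 and 3 give background and related work. Section 4 describes the method, and Section 5 states the results. Proofs are in the supplementary material.

## 2 BACKGROUND

### 2.1 Problem setup

We observe $Y_1,\dots,Y_n$ and $Z_1,\dots,Z_n$ in $\mathbb R^d$, with $n\ge2$. Their empirical measures are $\widehat\mu$ and $\widehat\nu$. The pooled sample is $X_1,\dots,X_{2n}$, with empirical measure $\widehat\rho=(\widehat\mu+\widehat\nu)/2$.

Some results hold for every fixed dataset. In the others, the two samples are independent and i.i.d. from $\mu$ and $\nu$, and we write $\rho=(\mu+\nu)/2$.

### 2.2 Sliced Wasserstein distance and its sampling error

Let $\sigma$ be the uniform law on $\mathbb S^{d-1}$. Let $Q_\mu^\theta$ be the quantile function of $\langle\theta,Y\rangle$ for $Y\sim\mu$. Then
$$\mathrm{SW}_p^p(\mu,\nu)=\int\!\!\int_0^1|Q^\theta_\mu(u)-Q^\theta_\nu(u)|^p\,du\,\sigma(d\theta).$$
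We abbreviate $Q_Y=Q^\theta_{\widehat\mu}$ and $Q_Z=Q^\theta_{\widehat\nu}$, and set
$$W(\theta)=\|Q_Y-Q_Z\|_p^p,\qquad T=\int W\,d\sigma,\qquad S=T^{1/p}=\mathrm{SW}_p(\widehat\mu,\widehat\nu).$$

**Definition 1 (Sampling error).** Let $\mu^{(n)}$ be the empirical measure of $n$ independent draws from $\mu$. Define
$$\mathcal E_n(\mu)=\big(\mathbb E\,\mathrm{SW}_p^p(\mu^{(n)},\mu)\big)^{1/p},\qquad \mathcal R(\mu,\nu)=\mathcal E_n(\mu)+\mathcal E_n(\nu)+\frac{\mathrm{SW}_p(\mu,\nu)}{\sqrt n}.$$

The first two terms of $\mathcal R$ are the standard bound on the error of the plug-in estimator. The third allows a relative error of $n^{-1/2}$. For a point cloud, $\mathcal E_n(\widehat\mu)$ is its bootstrap error.

### 2.3 Minimax optimality under a projection budget

A test has *budget $M$* if it accesses the data through at most $2nM$ inner products $\langle\theta,X_i\rangle$. Each pair $(\theta,i)$ may be random and may depend on all earlier answers. This includes non-uniform and adaptive slicing.

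Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and a class $\mathcal P$. The minimax separation $\epsilon^\dagger_{n,M}(\mathcal P)$ is the infimum of those $\epsilon$ for which some level-$\alpha$ test with budget $M$ has power at least $1-\beta$ against all $\mu,\nu\in\mathcal P$ with $\mathrm{SW}_p^p(\mu,\nu)\ge\epsilon$.

## 3 RELATED WORK

**Computing sliced distances.** Nadjahi et al. (2020) and Nietert et al. (2022) bound the sampling and Monte Carlo errors. Sisouk et al. (2025) survey alternative choices of directions, and Leluc et al. (2024) use spherical harmonics as control variates. Nguyen and Ho (2023) reweight directions using the data, but do so to define a different distance.

The closest result is that of Douzal et al. (2026). For even $p$ and a class of compactly supported $H^s$ densities, they attain the estimation rate $n^{-1/2}$ in time $\widetilde O(n^{1+\delta})$, where $\delta=(s/(d-1)+3/2)^{-1}$. Theorem 6 gives $\delta=0$ without smoothness and for every $p$.

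**Fast two-sample tests.** Subquadratic kernel tests are known under conditions on tails (Domingo-Enrich et al., 2023), smoothness (Choi and Kim, 2024), or dimension (Choi et al., 2026). They use the Hilbert structure of the maximum mean discrepancy, which the SW statistic lacks. Ramdas et al. (2015) study computation–power trade-offs of kernel statistics in high dimension. Arias-Castro (2012) proves detection lower bounds for adaptive linear measurements with independent noise.

**Tools that we use.** Our algorithm combines multilevel Monte Carlo (Giles, 2008), the schedule of successive halving (Karnin et al., 2013), and importance resampling with a defensive mixture (Hesterberg, 1995). Manole et al. (2022) turned quantile confidence bands into confidence intervals for SW; we use such bands as control variates. The weighted derivative in our key lemma is equivalent to the functional $J_p$ of Bobkov and Ledoux (2019), and the associated modulus is of Ditzian–Totik (1987) type.

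To our knowledge, no earlier method reaches the sampling error of SW in near-linear time for arbitrary data.

## 4 MULTILEVEL SW TEST

### 4.1 Estimation and permutation procedure

The estimator takes one integer $M\ge1$, which sets its accuracy. Write $u^*=\min(u,1-u)$ and
$$J=\lceil\log_2n\rceil,\quad L_j=M2^j,\quad m_j=\lceil n2^{-j}\rceil,\quad \ell=140\log(2Mn),\quad\delta_j=\sqrt{\ell/m_j}.$$

To *probe* a direction $\theta$ at level $j$, draw $m_j$ points with replacement from each sample and project them on $\theta$. Let $\widehat Q_Y$ and $\widehat Q_Z$ be the resulting quantile functions. On $\mathcal U_j=\{u\in(0,1):u^*\ge16\delta_j^2\}$, define the band
$$I_Y(u)=\big[\widehat Q_Y(u-\delta_j\sqrt{u^*}),\ \widehat Q_Y(u+\delta_j\sqrt{u^*})\big],$$
and define $I_Z(u)$ in the same way. The probe returns
$$\underline W=\int_{\mathcal U_j}\operatorname{dist}(I_Y(u),I_Z(u))^p\,du,\qquad A=\int_{\mathcal U_j}\big(|I_Y(u)|+|I_Z(u)|\big)^p\,du .$$
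Thus $\underline W$ is a lower confidence bound for $W(\theta)$, and $A$ measures the remaining uncertainty. Both are zero if $\mathcal U_j$ is empty.

**Algorithm 1 (Multilevel SW estimator).**

1. Draw $L_J$ independent directions $\theta_i\sim\sigma$. Give each a weight $w_i=1/L_J$ and a current value $c_i=0$. Set $\widetilde T=0$.
2. For $j=J,\dots,1$:
   - Probe each $\theta_i$ at level $j$ with fresh minibatches, obtaining $(\underline W_i,A_i)$.
   - Add $\sum_iw_i(\underline W_i-c_i)$ to $\widetilde T$, then set $c_i=\underline W_i$.
   - Set $\omega_i=\dfrac{w_i}{2\sum_kw_k}+\dfrac{w_iA_i}{2\sum_kw_kA_k}$. If all $A_k$ vanish, set $\omega_i=w_i/\sum_kw_k$.
   - Replace the population by $L_{j-1}$ independent draws from $\omega$. A copy of $i$ keeps $(\theta_i,c_i)$ and receives weight $w_i/(L_{j-1}\omega_i)$.
3. Evaluate the remaining $M$ directions on the full data, and add $\sum_iw_i(W(\theta_i)-c_i)$ to $\widetilde T$.
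4. Return $\widetilde T$ and $\widetilde S=\max(\widetilde T,0)^{1/p}$.

**Algorithm 2 (Permutation test).** Choose $B$ with $\alpha\ge1/(B+1)$. Let $\pi_0$ be the identity, and let $\pi_1,\dots,\pi_B$ be independent uniform permutations of the pooled sample. Run Algorithm 1 independently on each permuted dataset to obtain $\widetilde S_0,\dots,\widetilde S_B$. Reject if
$$\widetilde{\mathsf p}=\frac{1+\#\{b\ge1:\widetilde S_b\ge\widetilde S_0\}}{B+1}\le\alpha .$$

Let $S_b$ be the exact SW distance under $\pi_b$, and let $\mathsf p$ be the p-value computed from $S_0,\dots,S_B$. The *exact test* rejects if $\mathsf p\le\alpha$. It is the test of Tran and Schreuder with $L=\infty$.

### 4.2 Computational complexity

After sorting, a probe integrates step functions with $O(m_j)$ pieces. Since $L_jm_j\le2Mn$, Algorithm 1 uses at most $4Mn(J+1)$ inner products. Its running time is
$$O\big(Mn\log n\,(d+\log(Mn))\big).$$
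The test costs $B+1$ times as much.

## 5 THEORETICAL ANALYSIS

### 5.1 Accuracy of the statistic

**Theorem 2 (Statistical precision).** There is a universal constant $C_0$ with the following property. Let $1\le p\le2$ and
$$\eta=C_0\frac{\log^{5/2}(2Mn)}{\sqrt M}.$$
For every $d$ and every dataset, Algorithm 1 satisfies $\mathbb E\widetilde T=T$ and
$$\mathbb E\big|\widetilde S-\mathrm{SW}_p(\widehat\mu,\widehat\nu)\big|\le\eta\,\mathcal R(\widehat\mu,\widehat\nu).\tag{1}$$
For i.i.d. samples from any $\mu,\nu$ with finite $p$-th moments, $\mathbb E|\widetilde S-S|\le4\eta\,\mathcal R(\mu,\nu)$.

Accuracy $\eta$ therefore costs $\widetilde O(nd/\eta^2)$ operations. The algorithm does not need to know $\mathcal R$. For example, when $p=2$, this quantity is of order $n^{-1/2}$ up to logarithms for Gaussian data, and of order $n^{-1/4}$ for well-separated clusters.

### 5.2 Level of the test

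**Theorem 3 (Type I error).** For all $p\ge1$ and $M\ge1$, Algorithm 2 rejects with probability at most $\alpha$ when $\mu=\nu$.

### 5.3 Power of the test

The two tests are unlikely to disagree unless the observed statistic nearly ties with a permuted one.

**Proposition 4.** Let $1\le p\le2$. For every dataset and every $x>0$,
$$\mathbb P(\widetilde{\mathsf p}\ne\mathsf p)\le B\Big[\mathbb P(|S_1-S_0|\le x)+\eta\Big(5+\frac{24\,\mathcal E_n(\widehat\rho)}x\Big)\Big].$$

The next result shows that near-ties are rare. A density $f$ has Fisher information at most $\mathcal I$ along a unit vector $\mathbf e$ if $4\int(\partial_{\mathbf e}\sqrt f)^2\le\mathcal I$, with the derivative taken in the weak sense.

**Theorem 5 (No loss of power).** The bound $\mathbb P(\widetilde{\mathsf p}\ne\mathsf p)\le CB\Lambda^{1/7}$ holds in each of the following cases.

(i) Let $p=1$. Take any dataset whose pooled mean $\bar X$ satisfies $\int|x-\bar X|^4d\widehat\rho\le\kappa\big(\int|x-\bar X|^2d\widehat\rho\big)^2$. Then $C$ depends only on $\kappa$, and
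$$\Lambda=\sqrt d\,(\eta+n^{-1/10}).$$

(ii) Let $1<p\le2$, and take i.i.d. samples. Suppose that $\mu$ and $\nu$ have covariance at most $s^2\mathrm{Id}$ and Fisher information at most $\mathcal I$ along a common direction, where $\mathcal Is^2\ge1$. Suppose also that $\mathcal E_n(\rho)\le s/\sqrt n$. Then $C$ is universal, and
$$\Lambda=\frac{d\,\mathcal Is^2}{p-1}\,(\eta+n^{-1/8}).$$

The powers of the two tests differ by at most the same amount against each alternative covered by the theorem, however close it is to the null.

In (ii), one may take $s^2=O(\log n)$ if the density of $\rho$ is within a constant factor of a log-concave density with covariance at most $\mathrm{Id}$. For fixed $p,d,B,\mathcal I$, the choice $M=\lceil\log^8n\rceil$ then makes the difference in power vanish uniformly.

### 5.4 Minimax optimality

We first consider the setting of Tran and Schreuder, for all orders $p$.

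**Theorem 6 (Bounded supports).** Let $p\ge1$ and $M\ge\log^{p+3}(2n)$, and put $\epsilon_n=(D/\sqrt d)^p\,n^{-1/2}$.

(i) For every dataset in the centered ball of radius $D$, we have $\mathbb E|\widetilde T-T|\le C_p\,\epsilon_n$.

(ii) For $\mu,\nu$ supported in that ball, Algorithm 2 has power at least $1-\beta$ whenever $\mathrm{SW}_p^p(\mu,\nu)\ge C(p,\alpha,\beta)\,\epsilon_n$.

For $\alpha+\beta<1/2$, the proof of Proposition 7 in Tran and Schreuder (2025) shows that every test needs separation at least $c(p,\alpha,\beta)\epsilon_n$. Part (ii) matches this bound in $n$, $D$ and $d$. By (i), $\widetilde T$ also inherits the $n^{-1/2}$ estimation rate of the plug-in statistic.

A trade-off does remain for more concentrated laws, because they allow faster rates. For $r\in\{1,\dots,d\}$, let $\mathcal P(D,r)$ be the class of laws satisfying
$$\mathbb E|X|^4\le D^4,\qquad \operatorname{Var}f(X)\le D^2/r\quad\text{for every 1-Lipschitz }f.$$
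The parameter $r$ is an effective dimension. For $r=1$, the second condition follows from the first.

**Theorem 7 (Optimal trade-off).** Let $p=1$, $n\ge n_0(\alpha,\beta)$ and $1\le M\le n$. Up to constants depending only on $\alpha$ and $\beta$,
$$\epsilon^\dagger_{n,M}\big(\mathcal P(D,r)\big)\asymp\frac{D}{\sqrt{nd}\,(M\wedge r)^{1/4}}.$$
The lower bound holds for all $M\ge1$, even if $\nu$ is known. The upper bound is attained by a multilevel test whose directions are uniform and independent of the data.

Adaptive slicing therefore cannot improve the worst-case rate on these classes. The theorem has two further consequences.

*Log-concave laws.* Isotropic log-concave laws have Poincaré constants bounded by a universal constant (the Kannan–Lovász–Simonovits theorem; see Bizeul et al., 2026, Theorem 1.1). Hence log-concave laws with covariance at most $\mathrm{Id}$ and mean of norm at most $\sqrt d$ belong to $\mathcal P(C\sqrt d,d)$. With $D=\sqrt d$ and $r=d$, our lower bound uses only Gaussians from this class. Its minimax separation is thus $n^{-1/2}(M\wedge d)^{-1/4}$.

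*Optimality of Theorem 2.* Let $p=1$ and $1\le\eta^{-2}\wedge d\le n$. The proof shows that any procedure satisfying (1) yields the upper bound of Theorem 7 with $\eta^{-2}$ in place of $M$. By the lower bound, its budget must be at least $c(\eta^{-2}\wedge d)$. Algorithm 1 is therefore optimal up to logarithms when $\eta^{-2}\le d\wedge n$.

## 6 CONCLUSION

For $p\le2$, the sliced Wasserstein distance of any dataset can be computed to below its sampling error in near-linear time. Minimax-optimal SW testing thus does not require quadratic computation, and for $p=1$ the remaining trade-off is determined up to constants.

Several limits remain. We treat equal sample sizes. For $p>2$ we prove only the worst-case guarantee of Theorem 6, and we do not know whether (1) is attainable in near-linear time. Theorem 5 is informative only when $n$ exceeds a power of $d$. The constants and logarithms have not been optimized, and we make no claim about performance at moderate sample sizes.

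---

# Supplementary Material

## OVERVIEW

Section A collects standard facts, and Section B proves the key one-dimensional lemma. Section C proves Theorems 2 and 6(i). Section D treats level and power. Sections E and F prove the two halves of Theorem 7.

**Additional notation.** The constants $c,C$ are universal unless stated otherwise. We identify $(\theta,t)$ with the half-space $H=\{x:\langle\theta,x\rangle>t\}$ and put $\lambda=\sigma\otimes dt$. Then $\mathrm{SW}_1(\mu,\nu)=\int|\mu(H)-\nu(H)|\,d\lambda$. The empirical measures of the two groups formed by $\pi=\pi_1$ are $\widehat\mu^\pi$ and $\widehat\nu^\pi$. The number of $Y$'s in the first group is $K$.

## A SOME USEFUL INEQUALITIES

**(F1)** We have $(3d)^{-1/2}\le\int|\theta_1|\,d\sigma\le d^{-1/2}$, $\int\theta_1^4\,d\sigma\le3/d^2$, and $\sigma(|\theta_1|\ge t)\le2e^{-dt^2/2}$.

**(F2)** Every seminorm $\Gamma$ on $\mathbb R^d$ satisfies $\|\Gamma\|_{L^k(\sigma)}\le C\sqrt k\,\|\Gamma\|_{L^1(\sigma)}$ for $k\ge1$. This is the comparison of Gaussian moments (Ledoux and Talagrand, 1991, Chapter 3), written in polar coordinates.

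**(F3)** A nonzero centered Gaussian vector satisfies $\mathbb P(|\zeta|^2\le x\,\mathbb E|\zeta|^2)\le\sqrt{ex}$. To see this, use $\mathbb E\exp(-a|\zeta|^2/\mathbb E|\zeta|^2)\le(1+2a)^{-1/2}$ with $a=1/(2x)$.

**(F4)** For $1<p\le2$, the map $h\mapsto\|f+hg\|_p^2-(p-1)h^2\|g\|_p^2$ is convex (Ball et al., 1994).

**(F5)** A continuous convex function of a sample sum has no larger mean under sampling without replacement than under sampling with replacement (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for vectors).

**Lemma 8.**

(i) $|\mathcal E_n(\mu)-\mathcal E_n(\mu')|\le2\,\mathrm{SW}_p(\mu,\mu')$.

(ii) For every dataset, $\mathbb ES_1\le2\,\mathcal E_n(\widehat\rho)$.

(iii) For i.i.d. samples, $\mathbb E\,\mathcal E_n(\widehat\rho)\le C\,\mathcal E_n(\rho)$.

*Proof.* (i) Fix $\theta$, and let $P,P'$ be the projected laws. Sampling from their optimal coupling gives $\mathbb E\,\mathrm W_p^p(P^{(n)},P'^{(n)})\le \mathrm W_p^p(P,P')$. Apply the triangle inequality, then Minkowski's inequality in $\theta$.

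(ii) The map $\mathrm{SW}_p^p(\cdot,\widehat\rho)$ is convex. By (F5), $\mathbb E\,\mathrm{SW}_p^p(\widehat\mu^\pi,\widehat\rho)\le\mathcal E_n(\widehat\rho)^p$, and likewise for $\widehat\nu^\pi$.

(iii) We have $\mathbb P(K=k)=\binom nk^2/\binom{2n}n\le C2^{-n}\binom nk$. A binomial $K$ would make the first group an i.i.d. sample from $\rho$. Hence $\mathbb E\,\mathrm{SW}_p^p(\widehat\mu^\pi,\rho)\le C\,\mathcal E_n(\rho)^p$. Since $\widehat\rho=\mathbb E_\pi\widehat\mu^\pi$, convexity gives the same bound for $\widehat\rho$. Now apply (i). ∎

## B SAMPLING ERROR CONTROLS QUANTILE REGULARITY

**Lemma 9.** Let $1\le p\le2$ and $1/q=1/p-1/2$. Let $P$ be the empirical measure of $x_1\le\dots\le x_n$, with quantile function $Q$ and mean $\bar x$. Put $E=(\mathbb E\,\mathrm W_p^p(P^{(n)},P))^{1/p}$. For $\delta\ge n^{-1/2}$ and $\mathcal U=\{u:u^*\ge16\delta^2\}$,
$$\big\|Q(u+2\delta\sqrt{u^*})-Q(u-2\delta\sqrt{u^*})\big\|_{L^p(\mathcal U)}\le C\delta\sqrt n\,E,\tag{2}$$
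$$\|Q-\bar x\|_q\le C\sqrt{n\log n}\,E.\tag{3}$$

*Proof.* **Step 1: a lower bound on $E$.** Write $\bar a=\min(a,n-a)$. Starting from $a_0=1$, set
$$n_k=\lceil\sqrt{\bar a_k}/16\rceil,\qquad a_{k+1}=a_k+n_k,\qquad g_k=x_{a_{k+1}}-x_{a_k}.$$
Since $n_k\le\bar a_k$, the sequence reaches $n$ exactly, and we stop there.

Let $\iota_1\le\dots\le\iota_n$ be the sorted indices of a bootstrap sample. Then $n\mathrm W_p^p(P^{(n)},P)=\sum_i|x_i-x_{\iota_i}|^p$. The count $N_k=\#\{i:\iota_i\le a_k\}$ has law $\mathrm{Bin}(n,a_k/n)$.

If $a_{k+1}\le i\le N_k$, then $[\iota_i,i]$ contains $[a_k,a_{k+1}]$. Superadditivity of $x\mapsto x^p$ therefore gives
$$n\mathrm W_p^p(P^{(n)},P)\ge\sum_kg_k^p\,(N_k-a_k-n_k+1)_+ .$$
The variance $v$ of $N_k$ is at least $\bar a_k/2\ge1/2$. Its fourth central moment is at most $3v^2+v\le5v^2$. By Hölder's inequality,
$$\mathbb E(N_k-a_k)_+=\tfrac12\mathbb E|N_k-a_k|\ge\tfrac12\sqrt{v/5}\ge\sqrt{\bar a_k}/8.$$
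The multiplier of $g_k^p$ thus has mean at least $\sqrt{\bar a_k}/16\ge n_k/17$. Hence
$$\sum_kn_kg_k^p\le17\,nE^p.\tag{4}$$

**Step 2: interpolation.** Let $G$ be piecewise linear with $G((a_k-\frac12)/n)=x_{a_k}$, and constant beyond the extreme nodes. Put $R=Q-G$.

The $k$-th piece has length $n_k/n$. On it, $|R|\le g_k$, $G'=ng_k/n_k$, and $u^*\le2\bar a_k/n\le512\,n_k^2/n$. Beyond the extreme nodes, $R=0$. So (4) yields
$$\|R\|_p\le CE,\qquad\|R\|_\infty\le Cn^{1/p}E,\qquad\|\sqrt{u^*}\,G'\|_p\le C\sqrt n\,E.\tag{5}$$

**Step 3: proof of (2).** For $|s|\le2\delta$, let $\psi_s(u)=u+s\sqrt{u^*}$. On the interval $\mathcal U$, we have $\psi_s'\ge3/4$ and $\psi_s(u)^*\ge u^*/2$. Moreover,
$$G(\psi_{2\delta}(u))-G(\psi_{-2\delta}(u))=\int_{-2\delta}^{2\delta}\sqrt{u^*}\,G'(\psi_s(u))\,ds.$$
Minkowski's inequality and a change of variables bound the left side of (2) by $C\|R\|_p+C\delta\|\sqrt{u^*}G'\|_p$. Apply (5) and $\delta\sqrt n\ge1$.

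**Step 4: proof of (3).** Interpolating the first two bounds in (5) gives $\|R\|_q\le C\sqrt nE$. Also, $G'$ vanishes where $u^*<1/(2n)$. Minkowski's and Hölder's inequalities give
$$\|G-G(\tfrac12)\|_q\le\int_0^1(u^*)^{1/q}G'(u)\,du\le(2\log n)^{1-1/p}\,\|\sqrt{u^*}G'\|_p .$$
Centering at the mean instead of $G(\frac12)$ costs at most a factor two. ∎

## C ACCURACY OF ALGORITHM 1

### Main ingredients

Call a level-$j$ probe *accurate* if, for all $u\in\mathcal U_j$,
$$Q_Y(u)\in I_Y(u)\subset\big[Q_Y(u-2\delta_j\sqrt{u^*}),\,Q_Y(u+2\delta_j\sqrt{u^*})\big],$$
and the same holds for $Z$.

**Lemma 10.** For every $\theta$ and $j$, the probe is accurate with probability at least $1-(Mn)^{-3}$.

*Proof.* Write $m=m_j$ and $\delta=\delta_j$. Represent the projected minibatch as $Q_Y(U_1),\dots,Q_Y(U_m)$ with independent uniform $U_i$. Let $F$ be the empirical distribution function of the $U_i$, so that $\widehat Q_Y=Q_Y\circ F^{-1}$.

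At a grid point $v=k/m$ with $v^*\ge\delta^2$, Bernstein's inequality gives
$$\mathbb P\big(|F(v)-v|>\tfrac14\delta\sqrt{v^*}\big)\le2e^{-\ell/35}.$$
Suppose none of these deviations occurs. By monotonicity, $|F(v)-v|\le\frac12\delta\sqrt{v^*}$ for every $v$ with $v^*\ge8\delta^2$.

For $u\in\mathcal U_j$, put $a=\delta\sqrt{u^*}\le u^*/4$. Then $|F(v)-v|<a$ at $v=u$ and at $v=u\pm2a$. Consequently,
$$u-2a\le F^{-1}(u-a)\le u\le F^{-1}(u+a)\le u+2a,$$
which gives the required inclusions. Over both samples, the failure probability is at most $4m(2Mn)^{-4}\le(Mn)^{-3}$. ∎

Let $f$ be a function of a direction and its level-$j$ minibatches. Write $\langle f\rangle$ for its mean under a uniform direction and fresh minibatches. Let $\xi_j(f)$ be the change in $\sum_iw_if_i$ caused by resampling at level $j$, where each copy inherits the value $f_i$ of its parent.

We regard the initial draw as level $J+1$. For this level, set
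$$\xi_{J+1}(f)=L_J^{-1}\sum_if(\theta_i)-\int f\,d\sigma,\qquad \underline W=A=0,\qquad\mathcal U_{J+1}=\emptyset,\qquad\delta_{J+1}=1.$$
With this convention, for $1\le j\le J+1$,
$$\delta_j^2/L_{j-1}\le2\ell/(Mn).\tag{6}$$

**Lemma 11.** Let $r_j=W-\underline W$ be the residual at level $j$. Then
$$\widetilde T-T=\sum_{j=1}^{J+1}\xi_j(r_j).$$
Each $\xi_j$ is linear and has mean zero. Moreover:

(a) $\mathbb E|\xi_j(f)|\le2\langle|f|\rangle$.

(b) $\mathbb E|\xi_j(f)|\le(2\langle f^2\rangle/L_{j-1})^{1/2}$.

(c) If $1\le p\le2$ and $|f|\le W^{1-1/p}A^{1/p}$, then $\mathbb E|\xi_j(f)|\le(2/L_{j-1})^{1/2}\,T^{1-1/p}\langle A\rangle^{1/p}$.

*Proof.* During the algorithm, the quantity $\widetilde T+\sum_iw_i(W(\theta_i)-c_i)$ changes only when the population is resampled. It starts at $T+\xi_{J+1}(W)$ and equals the output at the end. This proves the identity.

Resampling preserves weighted sums in conditional expectation. By induction, $\mathbb E\sum_iw_if_i=\langle f\rangle$ at every level. This proves centering and (a).

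For $j\le J$, the conditional variance of $\xi_j(f)$ is at most $L_{j-1}^{-1}\sum_iw_i^2f_i^2/\omega_i$. Using the first term of $\omega_i$, it is at most
$$\frac2{L_{j-1}}\Big(\sum_i w_i\Big)\Big(\sum_i w_if_i^2\Big).$$
Under the hypothesis of (c), the second term of $\omega_i$ gives the bound
$$\frac2{L_{j-1}}\Big(\sum_i w_iA_i\Big)\sum_{i:A_i>0} w_iW(\theta_i)^{2-2/p}A_i^{2/p-1}\le\frac2{L_{j-1}}\Big(\sum_i w_iA_i\Big)^{2/p}\Big(\sum_i w_iW(\theta_i)\Big)^{2-2/p}.$$
The last step is Hölder's inequality and uses $1\le p\le2$. Take square roots, then expectations, and apply Hölder's inequality again. This proves (b) and (c) for $j\le J$. For $j=J+1$, (b) is the usual variance bound and (c) is trivial. ∎

### Proof of Theorem 2

Unbiasedness follows from Lemma 11. Write $\mathcal R=\mathcal R(\widehat\mu,\widehat\nu)$, and let $q$ be as in Lemma 9. With $\bar Y,\bar Z$ the sample means, define
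$$\Gamma(\theta)=\|\langle\theta,\cdot-\bar Y\rangle\|_{L^q(\widehat\mu)}+\|\langle\theta,\cdot-\bar Z\rangle\|_{L^q(\widehat\nu)}+|\langle\theta,\bar Y-\bar Z\rangle|.$$
This is a seminorm, and $\|Q_Y-Q_Z\|_q\le\Gamma$. Since $|\langle\theta,\bar Y-\bar Z\rangle|\le W^{1/p}$, inequality (3) gives $\int\Gamma\,d\sigma\le C\sqrt{n\ell}\,\mathcal R$.

By (F2) with $k=\ell$ and Markov's inequality, we can choose $\bar\Gamma=C\ell\sqrt n\,\mathcal R$ so that $\sigma(\Gamma>\bar\Gamma)\le e^{-\ell}$. Bounding maxima by $n^{1/q}$ times $L^q$ norms also gives, for every probe,
$$W,\ \underline W,\ A\le4n\,\Gamma^p.\tag{7}$$

**The mean score.** For an accurate probe, apply (2) to each sample and integrate in $\theta$. For an inaccurate probe, use (7), (F2) and Lemma 10. Together these give
$$\langle A\rangle^{1/p}\le C\delta_j\sqrt n\,\mathcal R.\tag{8}$$

**Splitting the residual.** Call a probe *good* if it is accurate and $\Gamma(\theta)\le\bar\Gamma$. Write $r_j=r_j^{\rm bulk}+r_j^{\rm tail}+r_j^{\rm bad}$. For a good probe, the first two terms are the contributions of $\mathcal U_j$ and its complement, and the third is zero. For any other probe, $r_j^{\rm bad}=r_j$ and the first two terms are zero.

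For a good probe and $u\in\mathcal U_j$,
$$0\le|Q_Y-Q_Z|^p-\operatorname{dist}(I_Y,I_Z)^p\le p\,|Q_Y-Q_Z|^{p-1}\big(|I_Y|+|I_Z|\big).\tag{9}$$
By Hölder's inequality, $0\le r_j^{\rm bulk}\le pW^{1-1/p}A^{1/p}$.

The complement of $\mathcal U_j$ has length at most $32\delta_j^2$. Since $1/p=1/2+1/q$,
$$0\le r_j^{\rm tail}\le W^{1-1/p}\,\|Q_Y-Q_Z\|_{L^p(\mathcal U_j^c)}\le6\delta_j\bar\Gamma\,W^{1-1/p}.$$

**Good probes.** Let $V=\sum_j\xi_j(r_j^{\rm bulk}+r_j^{\rm tail})$. Apply Lemma 11(c) and (8) to the bulk terms. Apply Lemma 11(b) to the tail terms, using Jensen's inequality $\int W^{2-2/p}d\sigma\le T^{2-2/p}$. By (6) and $J+1\le C\ell$,
$$\mathbb E|V|\le C\ell\sqrt{\frac\ell{Mn}}\,\big(\sqrt n\,\mathcal R+\bar\Gamma\big)\,T^{1-1/p}\le C\frac{\ell^{5/2}}{\sqrt M}\,\mathcal R\,T^{1-1/p}.$$

**Other probes.** Let $V'=\sum_j\xi_j(r_j^{\rm bad})$. By (7), Lemma 10, Cauchy–Schwarz and (F2),
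$$\langle|r_j^{\rm bad}|\rangle\le Cn\big((Mn)^{-3}+e^{-\ell/2}\big)(\sqrt{n\ell}\,\mathcal R)^p.$$
Lemma 11(a) and $J+1\le2n$ give $\mathbb E|V'|\le C(Mn)^{-1}(\sqrt{n\ell}\,\mathcal R)^p$. Since $p\le2$, it follows that $\mathbb E|V'|^{1/p}\le C\sqrt{\ell/M}\,\mathcal R$.

**Conclusion.** We have $\widetilde T=T+V+V'$. The inequalities $|a^{1/p}-b^{1/p}|\le|a-b|^{1/p}$ and $|z^{1/p}-1|\le|z-1|$, valid for nonnegative arguments, give
$$|\widetilde S-S|\le\frac{|V|}{T^{1-1/p}}+|V'|^{1/p}.$$
If $T=0$, then $V=0$ and the first term is absent. Taking expectations proves (1).

For i.i.d. samples, Lemma 8(i) gives $\mathbb E\,\mathcal E_n(\widehat\mu)\le3\mathcal E_n(\mu)$, and likewise for $\nu$. Also, $\mathbb ES\le\mathrm{SW}_p(\mu,\nu)+\mathcal E_n(\mu)+\mathcal E_n(\nu)$. Hence $\mathbb E\,\mathcal R(\widehat\mu,\widehat\nu)\le4\mathcal R(\mu,\nu)$. ∎

### Proof of Theorem 6(i)

Now take $\Gamma(\theta)=\max_i|\langle\theta,X_i\rangle|$. By (F1) and (F2), $\|\Gamma\|_{L^{2p}(\sigma)}\le C_pD\sqrt{\ell/d}$.

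For an accurate probe, monotonicity of $Q_Y$ gives $\int_{\mathcal U_j}|I_Y|\le8\delta_j\Gamma$, and likewise for $Z$. Also, $|\mathcal U_j^c|\le\min(1,32\delta_j^2)\le6\delta_j$. Inequality (9) holds for all $p\ge1$, so $|r_j|\le C_p\delta_j\Gamma^p$. For an inaccurate probe, $|r_j|\le(2\Gamma)^p$.

Apply Lemma 11(b) to the first case and Lemma 11(a) to the second. With (6), this gives
$$\mathbb E|\widetilde T-T|\le C_p\frac{\ell^{(p+3)/2}}{\sqrt M}\,\epsilon_n\le C_p'\,\epsilon_n .\qquad∎$$

## D LEVEL AND POWER GUARANTEES FOR ALGORITHM 2

### D.1 Proofs of Theorems 3 and 6(ii)

Under $\mathcal H_0$, the $B+1$ permuted datasets are exchangeable. Independent runs of the same randomized algorithm preserve exchangeability. Thus $\widetilde{\mathsf p}$ is a valid p-value (Hemerik and Goeman, 2018), which proves Theorem 3.

The test accepts only if at least $\lfloor\alpha(B+1)\rfloor\ge\alpha(B+1)/2$ indices $b\ge1$ satisfy $\widetilde S_b\ge\widetilde S_0$. By Markov's inequality,
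$$\mathbb P(\text{accept})\le\frac2\alpha\,\mathbb P(\widetilde S_1\ge\widetilde S_0).\tag{10}$$

For real $a,b$, we have $|a-b|^p\le2^{p-1}\big|a|a|^{p-1}-b|b|^{p-1}\big|$. Therefore
$$\mathrm{SW}_p^p(\mu,\mu')\le p2^{p-1}\int|t|^{p-1}|\mu(H)-\mu'(H)|\,d\lambda.$$
For any law $\mu$ on the ball, the binomial variance and (F1) then give
$$\mathcal E_n(\mu)^p\le\frac{C_p}{\sqrt n}\int|t|^{p-1}e^{-dt^2/(4D^2)}\,dt\le C_p\epsilon_n .$$
Combine this with Theorem 6(i) and Lemma 8(ii). Both $\mathbb E|\widetilde S_0-\mathrm{SW}_p(\mu,\nu)|$ and $\mathbb E\widetilde S_1$ are at most $C_p\epsilon_n^{1/p}$. Hence $\mathbb P(\widetilde S_1\ge\widetilde S_0)\le C_p\epsilon_n^{1/p}/\mathrm{SW}_p(\mu,\nu)$, and (10) proves Theorem 6(ii). ∎

### D.2 Proof of Proposition 4

By convexity, each group formed by $\pi_b$ is within SW distance $S_b$ of $\widehat\rho$. Lemma 8(i) and (1) give, conditionally on the permutations,
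$$\mathbb E|\widetilde S_b-S_b|\le\eta\,(2\mathcal E_n(\widehat\rho)+5S_b).$$
If the exact and approximate comparisons of indices $0$ and $1$ disagree, the two errors sum to at least $|S_1-S_0|$. When $|S_1-S_0|>x$, this has conditional probability at most
$$\eta\,\frac{4\mathcal E_n(\widehat\rho)+10S_1+5|S_1-S_0|}{|S_1-S_0|}\le\eta\Big(5+\frac{4\mathcal E_n(\widehat\rho)+10S_1}x\Big).$$
Average using Lemma 8(ii), and take a union bound over $b$. ∎

### D.3 Proof of Theorem 5(i)

Here constants may depend on $\kappa$. If all points coincide, both p-values equal one. Otherwise put $N=2n$, and normalize so that $\bar X=0$ and $N^{-1}\sum_i|X_i|^2=d$.

Let $\|\cdot\|$ be the norm of $L^1(\lambda)$, and define
$$h_i(H)=\mathbf 1_H(X_i)-\widehat\rho(H),\qquad v=\frac1N\sum_ih_i^2,\qquad\Phi z=\frac1{\sqrt N}\sum_iz_ih_i.$$
Then $S_1=2N^{-1/2}\|\Phi\epsilon\|$, where $\epsilon$ is a uniform balanced sign vector.

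By (F1), $\int v(\theta,t)\,d\sigma\le\min(1,3\kappa t^{-4})$ and $\|h_i\|\le1+|X_i|/\sqrt d$. Therefore, for $a>0$,
$$\int\!\sqrt v\,d\lambda+\int\! v\,(1+t^2)\,d\lambda+\frac1N\sum_i\|h_i\|^3\le C,\qquad\int\!\min(\sqrt v,a)\,d\lambda\le C\sqrt a.\tag{11}$$
In particular, $\mathcal E_n(\widehat\rho)\le C/\sqrt n$. We will prove that, for all real $y$ and all $0<\gamma\le1$,
$$\mathbb P\big(\big|\|\Phi\epsilon\|-y\big|\le\gamma\big)\le C(\gamma\sqrt d)^{1/6}+CN^{-1/10}/\gamma.\tag{12}$$
We may assume $\Lambda\le1$. The theorem then follows from Proposition 4 with $\gamma\sqrt d=\Lambda^{6/7}$ and $x=2\gamma/\sqrt N$.

**Step 1: passing to Gaussian multipliers.** Generate $\epsilon$ from independent signs $\epsilon'$ by flipping a random set of $|\sum_i\epsilon_i'|/2$ majority signs. Given its size, this set is uniformly distributed. Since $\sum_ih_i=0$, (11) gives $\mathbb E\|\Phi\epsilon-\Phi\epsilon'\|\le CN^{-1/4}$.

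Put $a=N^{-1/5}$. We may assume $a\le\gamma$, as (12) is otherwise trivial. Define
$$\Psi(f)=\int\big(\sqrt{f^2+a^2}-a\big)\,d\lambda.$$
By (11), replacing $\|\Phi z\|$ with $\Psi(\Phi z)$ causes a mean error of at most $C\sqrt a$. This holds both for $z=\epsilon'$ and for a standard Gaussian vector $z=g$.

Choose a smooth $\chi$ between the indicators of $[y-\gamma,y+\gamma]$ and $[y-2\gamma,y+2\gamma]$, with $|\chi^{(k)}|\le C\gamma^{-k}$ for $k\le3$. Since $|h_i|\le1$,
$$|\partial_i^3\,\chi(\Psi(\Phi z))|\le CN^{-3/2}\,\frac{(1+\|h_i\|)^3}{a^2\gamma}.$$
Replacing the signs by Gaussians one at a time (Lindeberg's method) thus costs at most $CN^{-1/2}/(a^2\gamma)$. Adding the three errors, the left side of (12) is at most
$$\mathbb P\big(\big|\|\Phi g\|-y\big|\le2\gamma\big)+CN^{-1/10}/\gamma.$$

**Step 2: Gaussian anti-concentration.** Put $\varepsilon=(\gamma\sqrt d)^{1/3}$. We may assume $\varepsilon\le1/2$, so that $2\gamma\le\varepsilon$. Let $k=\lceil\varepsilon^{-3}\rceil$.

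By (11), $\Phi$ has Hilbert–Schmidt norm at most $C$ as a map into $L^2((1+t^2)\lambda)$. The norm of this space dominates $c\|\cdot\|$. Let $F\subset\mathbb R^N$ be spanned by the top $k\wedge N$ right singular vectors of this map and the $d$ columns of the data matrix. Then $\|\Phi z\|\le Ck^{-1/2}|z|$ on $F^\perp$.

Write $g=g'+g''$ with $g'\in F$ and $g''\in F^\perp$, and put $\varphi(z)=\mathbb E\|\Phi z+\Phi g''\|$. The Gaussian Poincaré and Chebyshev inequalities give, for every $z$,
$$\mathbb P\big(\big|\|\Phi z+\Phi g''\|-\varphi(z)\big|>\varepsilon\big)\le C\varepsilon.\tag{13}$$

*Case $y\le\varphi(0)+3\varepsilon$.* A standard normal variable $G$ satisfies $\mathbb E|b+sG|-\mathbb E|sG|\ge cb^2/(s+|b|)$. At each half-space, $\Phi g''$ has variance at most $v$. Integrating and applying Cauchy–Schwarz gives
$$\varphi(z)-\varphi(0)\ge c\,\frac{\|\Phi z\|^2}{1+\|\Phi z\|}.$$
By (13), outside an event of probability $C\varepsilon$, the inequality $\|\Phi g\|\le y+2\gamma$ therefore forces $\|\Phi g'\|\le C\sqrt\varepsilon$.

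Now $\int h_i\,dt=\langle\theta,X_i\rangle$, and $F$ contains the data columns. Hence $\|\Phi g'\|\ge|\zeta|/\sqrt{3d}$, where $\zeta=N^{-1/2}\sum_ig_iX_i$. Since $\mathbb E|\zeta|^2=d$, (F3) bounds the probability in question by $C\sqrt\varepsilon$.

*Case $y>\varphi(0)+3\varepsilon$.* By (13), $\|\Phi g''\|\le y-2\varepsilon$ outside an event of probability $C\varepsilon$. Condition on such a $g''$ and on $g'/|g'|$. Then $\|\Phi g\|$ is a convex function $f$ of $|g'|$.

If $r<r'$ and both $f(r)$ and $f(r')$ lie in $[y-2\gamma,y+2\gamma]$, convexity gives
$$4\gamma\ge(r'/r-1)\big(f(r)-f(0)\big)\ge(r'/r-1)\,\varepsilon.$$
So $\log|g'|$ must lie in an interval of length $4\gamma/\varepsilon$. Its density is at most $C\sqrt{\dim F}\le C\sqrt{d+k}$. The probability is thus at most $C\gamma\sqrt d\,\varepsilon^{-5/2}=C\sqrt\varepsilon$.

Both cases give (12). ∎

### D.4 Proof of Theorem 5(ii)

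Let $\mathbf e$ be the direction in the hypothesis, and put $\tau=s/\sqrt n$. By Lemma 8, $\mathbb E\,\mathcal E_n(\widehat\rho)$ and $\mathbb ES_1$ are at most $C\tau$.

Translate the first permuted group by $h\mathbf e$ and the second by $-h\mathbf e$, where $0\le h\le(n\mathcal I)^{-1/2}\le\tau$. Let $S_0(h)$ and $S_1(h)$ be the two statistics computed from the translated data. We establish three facts.

**The law barely changes.** Translating one observation has squared Hellinger cost at most $\mathcal Ih^2/4$. Given $\pi$, the law of the dataset therefore changes by at most $h\sqrt{n\mathcal I}$ in total variation.

**The permuted statistic is strongly convex.** The translation adds $2h\langle\theta,\mathbf e\rangle$ to the quantile difference that defines $S_1$. By (F4) and (F1),
$$h\mapsto S_1(h)^2-\frac{4(p-1)}{3d}\,h^2\quad\text{is convex.}\tag{14}$$

**The original statistic is stable.** We claim that
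$$\mathbb E|S_0(h)-S_0(0)|\le C\tau n^{-1/8}.\tag{15}$$
Fix $\theta$, and let $F_h$ be the empirical distribution function of the translated and projected $Y$'s. Let $\mu_{\pm h}$ be the translates of $\mu$.

Given $\pi$, the mean of $F_h-F_0$ is the projected distribution function of $\frac Kn\mu_h+\frac{n-K}n\mu_{-h}-\mu$. For every 1-Lipschitz $\phi$,
$$\Big|\int\phi\,d(\mu_h+\mu_{-h}-2\mu)\Big|=\Big|\int\big(\phi(x+h\mathbf e)-\phi(x)\big)\,d(\mu-\mu_{-h})\Big|\le h^2\sqrt{\mathcal I}.$$
The $L^1$ norm of this conditional mean is thus at most $|2K/n-1|h+h^2\sqrt{\mathcal I}$. Its expectation is at most $2\tau/\sqrt n$.

The conditional variance of $(F_h-F_0)(t)$ is at most $m(t)/n$, where $m(t)=\mathbb P(|\langle\theta,Y\rangle-t|\le h)$. Cauchy–Schwarz with the weight $1+(t-\mathbb E\langle\theta,Y\rangle)^2/s^2$ gives $\int\sqrt m\le C\sqrt{sh}$. Hence $\mathbb E\|F_h-F_0\|_1\le C\tau n^{-1/4}$.

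Every quantile moves by at most $h$. So $\mathrm W_p^p$ between the two projected samples is at most $h^{p-1}\|F_h-F_0\|_1$, whose mean is at most $C\tau^pn^{-1/4}$. The same holds for the $Z$'s. Integrating in $\theta$ and using $p\le2$ proves (15).

**Combining the facts.** For an integer $k\ge1$, set
$$\gamma=\frac{p-1}{8k^5d\,\mathcal Is^2},\qquad h_j=\frac j{k^2\sqrt{n\mathcal I}}\quad(0\le j\le k).$$
Let $E_j$ be the event that $|S_1(h_j)-S_0(h_j)|\le\gamma\tau$ and $S_1(h_j)\le k\tau$. The total variation bound gives $\mathbb P(E_0)\le\mathbb P(E_j)+1/k$.

By (15), outside an event of probability $Ckn^{-1/8}/\gamma$, every $S_0(h_j)$ is within $\gamma\tau$ of $S_0(0)$. In that case at most two of $E_1,\dots,E_k$ can occur. Indeed, three would give three values of $S_1(h_j)^2$ whose range is at most
$$8k\gamma\tau^2=(p-1)h_1^2/d,$$
whereas (14) forces a range of at least $4(p-1)h_1^2/(3d)$.

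Average over $j$, and use $\mathbb P(S_1>k\tau)\le C/k$. This gives
$$\mathbb P(|S_1-S_0|\le\gamma\tau)\le C/k+Ckn^{-1/8}/\gamma.$$
Proposition 4, averaged over the data, now yields $\mathbb P(\widetilde{\mathsf p}\ne\mathsf p)\le CB(1/k+k^6\Lambda)$. For $\Lambda\le1$, take $k=\lceil\Lambda^{-1/7}\rceil$. For $\Lambda>1$, the claim is trivial. ∎

**The example after Theorem 5.** A one-dimensional log-concave law with variance at most one satisfies $f\ge c\min(F,1-F)$ (Bobkov, 1999). This property survives multiplication of the density by a factor bounded above and below. Every projection of $\rho$ therefore has $Q'\le C/u^*$.

Freezing $Q$ outside $[1/n,1-1/n]$ moves the law by at most $C/\sqrt n$ in $\mathrm W_2$. Apply to the frozen law the bound
$$\mathbb E\,\mathrm W_2^2(P^{(n)},P)\le\frac2{n+1}\int_0^1 u(1-u)Q'(u)^2\,du$$
of Bobkov and Ledoux (2019, Theorem 5.1). With Lemma 8(i) in dimension one, this gives $\mathcal E_n(\rho)^2\le C\log n/n$.

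## E UPPER BOUND IN THEOREM 7

Normalize $D=\sqrt d$, and assume for now that $n$ is even. Put $k=M\wedge r$ and $z=\sqrt n\,\mathrm{SW}_1(\mu,\nu)$. Suppose that $z\ge C_1k^{-1/4}$, with $C_1$ large.

### The gap between observed and permuted means

**Lemma 12.** Let $\xi_1,\dots,\xi_n$ be i.i.d. in $\{-1,0,1\}$, with $\Delta=|\mathbb E\xi_1|$ and $v=\mathbb E\xi_1^2$. Put $g(j)=\mathbb E\big|\sum_{i\le j}\xi_i-\sum_{i>j}\xi_i\big|$. If $|j-n/2|\le n/4$, then
$$g(n)-g(j)\ge c\,\frac{(n\Delta)^2}{1+\sqrt{nv}+n\Delta}.$$

*Proof.* By symmetry, assume $\mathbb E\xi_1\ge0$. Then $\xi_1$ stochastically dominates $-\xi_1$. Conditioning on all variables except $\xi_{j+1}$ gives
$$g(j+1)-g(j)=2\Delta\,\mathbb E\operatorname{sgn}\Big(\sum_{i\le j}\xi_i-\sum_{i>j+1}\xi_i\Big),$$
which is nondecreasing in $j$. So $g$ is convex. It is also symmetric about $n/2$, and therefore $g(n)-g(j)\ge\frac12(g(n)-g(n/2))$.

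Let $U,U'$ be independent sums of $n/2$ of the variables. Put $G(x)=\mathbb P(U>x)-\mathbb P(-U>x)\ge0$. The classical identity between the energy and Cramér distances gives
$$g(n)-g(n/2)=\mathbb E|U+U'|-\mathbb E|U-U'|=\sum_{x\in\mathbb Z}G(x)^2.$$
We have $\sum_xG(x)=n\Delta$. Since $x^2\le(x+1)^3-x^3$ on $\mathbb Z$,
$$\sum_xx^2G(x)\le2\,\mathbb EU^3\le n\Delta\,b^2,\qquad\text{where } b^2=1+2nv+n^2\Delta^2.$$
At least half of the mass of $G$ thus lies on the at most $4b$ integers with $|x|\le\sqrt2\,b$. Cauchy–Schwarz gives $\sum_xG(x)^2\ge(n\Delta)^2/(16b)$. ∎

Apply the lemma to $\xi=\mathbf 1_H(Y)-\mathbf 1_H(Z)$ for each half-space $H$. Then
$$\mathbb ES_0=\frac1n\int g(n)\,d\lambda,\qquad\mathbb E[S_1\mid\pi]=\frac1n\int g(K)\,d\lambda.$$
By (F1), $\int v\,d\sigma\le\min(1,6t^{-4})$. Hence $\int\sqrt v\,d\lambda\le C$ and $\sqrt n\,\mathbb ES_b\le z+C$.

Since $\Delta\le v$, the region $|t|>\sqrt n$ contributes at most $4n^{-3/2}$ to $\int\Delta\,d\lambda=z/\sqrt n$. This is at most half the total, because $k=O(n)$ and $C_1$ is large. Cauchy–Schwarz on $|t|\le\sqrt n$ then gives
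$$\mathbb ES_0-\mathbb E[S_1\mid\pi]\ge\frac c{\sqrt n}\,\frac{z^2}{1+z}\qquad\text{if }|K-n/2|\le n/4.\tag{16}$$
By Chebyshev's inequality, the condition on $K$ fails with probability at most $4/n$.

Each $S_b$ is $(n\sqrt d)^{-1}$-Lipschitz in each observation. The Efron–Stein inequality and the definition of $\mathcal P(D,r)$ give
$$\operatorname{Var}(S_b\mid\pi)\le\frac2{nr},\qquad b=0,1.\tag{17}$$

### An estimator without logarithmic overhead

Since $p=1$ and $D$ is known, fixed thresholds can replace the bands. For $1\le j\le J$, let $\widehat W_j(\theta)$ be the $\mathrm W_1$ distance between projected minibatches of size $m_j$. Define
$$t_j=\frac{2^{3j/4}}{\sqrt n},\qquad V_0=W,\qquad V_j=(\widehat W_j-t_j)_+,\qquad V_{J+1}=0.$$
For each $0\le j\le J$, average $\lceil M2^{7j/8}\rceil$ independent copies of $V_j-V_{j+1}$, each with a fresh uniform direction. Let $\widetilde S$ be the sum of these averages. It is unbiased for $S$ and uses at most $CMn$ inner products.

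Put $E_j=|\widehat W_j-W|$ for $1\le j\le J$, and $E_{J+1}=W$. Separating the cases $E_j\le t_j$ and $E_j>t_j$ gives
$$(W-V_j)^2\le2t_jW+4E_j^3/t_j.$$
Let $P$ be a law on $\mathbb R$ with distribution function $F$. The Minkowski and Marcinkiewicz–Zygmund inequalities give
$$\big(\mathbb E\,\mathrm W_1(P^{(m)},P)^3\big)^{1/3}\le\frac C{\sqrt m}\int (F(t)^*)^{1/3}\,dt\le\frac C{\sqrt m}\Big(\int x^4\,dP\Big)^{1/4}.\tag{18}$$
Averaging over the direction and the data, under any permutation, gives $\mathbb EE_j^3\le C(2^j/n)^{3/2}$. For $j=J+1$, this follows directly from $\mathbb EW^3\le C$. Therefore
$$\mathbb E(\widetilde S_b-S_b)^2\le\frac CM\sum_{j=0}^J2^{-j/8}\Big(\frac{\mathbb ES_b}{\sqrt n}+\frac1n\Big)\le\frac{C(1+z)}{Mn}.\tag{19}$$

### Conclusion

Combining (16), (17) and (19) with Chebyshev's inequality,
$$\mathbb P(\widetilde S_1\ge\widetilde S_0)\le\frac4n+C\frac{(1+z)^3}{z^4k}\le\frac4n+\frac C{C_1}.$$
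Take $B=\lceil1/\alpha\rceil$. The permutation test has level $\alpha$ by the proof of Theorem 3. By (10), it has power at least $1-\beta$ once $n$ and $C_1$ are large enough.

To meet the budget $2nM$, use only $2\lfloor c(\alpha)n\rfloor$ observations from each sample. This changes only the constants. ∎

Finally, suppose that $\widetilde S_b$ comes from any procedure satisfying (1). Then (18) gives $\mathbb E|\widetilde S_b-S_b|\le C\eta/\sqrt n$. Using Markov's inequality for this error in place of (19) gives the same conclusion with $k=\eta^{-2}\wedge r$, provided $1\le k\le n$. This is the claim used at the end of Section 5.4.

## F LOWER BOUND IN THEOREM 7

Let $k=M\wedge r$ and $s=D/(3\sqrt r)$. On $\mathbb R^r\subset\mathbb R^d$, take
$$\nu=\mathcal N(0,s^2\mathrm{Id}),\qquad\mu_b=\mathcal N(sb,s^2\mathrm{Id}).$$
For $|b|\le\sqrt r$, both laws belong to $\mathcal P(D,r)$. By (F1), $\mathrm{SW}_1(\mu_b,\nu)\ge s|b|/\sqrt{3d}$. The $Z$'s carry no information about $b$, so we treat them as part of the test's randomness.

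**Reduction.** Project each query vector onto $\mathbb R^r$. Orthogonalize it against earlier queries to the same observation, and normalize it unless it is zero. This loses no information.

Call the resulting vectors $u_t$, and let $y_t$ be the answers divided by $s$. Given the past, $y_t\sim\mathcal N(\langle u_t,b\rangle,|u_t|^2)$. Put
$$G=\sum_tu_tu_t^\top,\qquad\zeta=\sum_ty_tu_t.$$
Each observation contributes an orthogonal projection to $G$. Hence $G\preceq n\,\mathrm{Id}$ and $\operatorname{tr}G\le\min(2nM,nr)\le2nk$. Under $b=0$, the sum defining $\zeta$ is a martingale, so $\mathbb E_0|\zeta|^2=\mathbb E_0\operatorname{tr}G$.

**The mixture.** The likelihood ratio of the transcript against $b=0$ is $\exp(\langle b,\zeta\rangle-b^\top Gb/2)$. Let $P_0$ be the null law of the transcript, and let $P_1$ be its law under the prior $b\sim\mathcal N(0,\tau\,\mathrm{Id})$. Gaussian integration gives
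$$D_{\rm KL}(P_0\|P_1)=\tfrac12\,\mathbb E_0\big[\log\det(\mathrm{Id}+\tau G)-\tau\,\zeta^\top(\mathrm{Id}+\tau G)^{-1}\zeta\big].$$
Using $\log\det(\mathrm{Id}+\tau G)\le\tau\operatorname{tr}G$ and $G\preceq n\,\mathrm{Id}$,
$$D_{\rm KL}(P_0\|P_1)\le\frac\tau2\Big(1-\frac1{1+\tau n}\Big)\mathbb E_0\operatorname{tr}G\le\tau^2n^2k.$$

**Conclusion.** Take $a=(1-\alpha-\beta)/5$ and $\tau=a/(n\sqrt k)$. By Pinsker's inequality, every level-$\alpha$ test has power at most $\alpha+a$ under $P_1$.

By (F3) and Markov's inequality, the event $a^2\tau r\le|b|^2\le r$ has prior probability at least $1-3a$. Power $1-\beta$ at every such $b$ would imply $1-\beta-3a\le\alpha+a$, which is false. So the test has power below $1-\beta$ against some pair in $\mathcal P(D,r)$ with
$$\mathrm{SW}_1(\mu_b,\nu)\ge\frac{s\,a\sqrt{\tau r}}{\sqrt{3d}}=\frac{a^{3/2}}{3\sqrt3}\cdot\frac D{\sqrt{nd}\,(M\wedge r)^{1/4}}.\qquad∎$$
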